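# Sharp limits on improving the uniform-band bound on the FDP in target-decoy competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebadi et al. bound the false discovery proportion (FDP) of target-decoy competition (TDC) by interpolating a "uniform band" (TDC-UB), and they suggest that the bound can be made less conservative. We determine asymptotically by how much, for a single decoy. We compare the median slack of a bound with the smallest median slack of any valid bound, even one designed for the true model. In our models the hypotheses are independently false with a probability that is nonincreasing in their rank, false nulls are target wins, TDC's cutoff concentrates, and the optimal slack is not too small.

Consider $m$ hypotheses and confidence $1-\gamma$, where $\gamma<1/2$ is fixed or tends to 0 no faster than $1/m$. Let $\rho=\sqrt{2\log((\log m)/\gamma)}/\Phi^{-1}(1-\gamma)$. The best possible worst-case ratio of the two slacks is $\rho$, and an explicit "averaged band" attains it. The worst-case ratio of TDC-UB is $\rho$ if $\rho\ge2$ and $(1-\frac12e^{1/2-2/\rho^2})^{-1}$ otherwise, and no other interpolated nonrandom band does better. Hence TDC-UB is worst-case optimal exactly when $\gamma\ge(\log m)^{-1/3-o(1)}$. When $\rho\to1$, the largest fraction of its slack that any valid bound can remove in any of these models is $e^{-3/2}/2\approx11.2\%$.

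## 1 Introduction

A procedure that controls the false discovery rate (FDR) among $m$ hypotheses limits only the mean of the FDP. It is therefore useful to accompany a list of discoveries with an upper prediction bound on its FDP. This paper studies how tight such a bound can be when the list is generated by competition.

In TDC [10], as in the knockoff filter [4], each hypothesis has a score and a label $L_i=\pm1$ that records a target win or a decoy win. Given the scores and the false null labels, the true null labels are independent fair signs. Order the hypotheses by decreasing score, and let $T_j$ and $D_j$ count the target and decoy wins among the top $j$. At level $\alpha$, TDC reports the target wins among the top
$$\tau=\max\{j\le m: D_j+1\le\alpha T_j\}$$
hypotheses, with $\max\emptyset=0$. Let $V_j$ count the true null target wins among the top $j$, and let $A_j=T_j-V_j$ count the true discoveries. Bounding the FDP is the same as bounding $V_\tau$.

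Katsevich and Ramdas [13] bounded all the $V_j$ at once by a linear function of $D_j$ (the KR band). Ebadi et al. [9] replaced it with their standardized and uniform bands, and sharpened all three by the interpolation of Goeman et al. [11]. The bound based on the uniform band, TDC-UB, was generally the tightest in their experiments. They observed that it is still conservative, and proposed optimizing the set $\Delta$ of decoy counts on which the band is imposed.

Later work supplied further bounds. Li et al. [14] applied closed testing to knockoffs. Meah et al. [16] gave envelopes that are consistent at the FDR-controlling cutoff, and Tran et al. [18] studied logical deductions that go beyond interpolation. To our knowledge, none of this work says how far TDC-UB is from the best valid bound.

The closest optimality results concern other models. For p-values, Meinshausen and Rice [17] compared bounding functions by the range of sparse models in which they estimate the number of false nulls consistently. Armstrong [2] showed that adaptive one-sided inference on a monotone regression function at a boundary must lose an iterated logarithm, and left the best constant open.

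We obtain exact constants for TDC. Write $\bar\Phi=1-\Phi$ for the normal tail, and put
$$z=\bar\Phi^{-1}(\gamma),\qquad \zeta=\sqrt{2\log\frac{\log m}{\gamma}},\qquad\rho=\frac\zeta z,\qquad
C(\rho)=\begin{cases}\left(1-\frac12e^{1/2-2/\rho^2}\right)^{-1}&1\le\rho\le2,\\ \rho&\rho\ge2.\end{cases}$$
Bounds must be valid for every arrangement of the true nulls. We assess their tightness on the informative rankings of Definition 3, which we call scenarios, with $\gamma<1/2$ fixed or tending to 0 no faster than $1/m$. The *ratio* of a bound is its median slack divided by the smallest median slack of any valid bound in that scenario. Up to factors $1+o(1)$, we prove the following.

- The ratio of TDC-UB is at most $C(\rho)$ in every scenario.
- Every interpolated nonrandom band, whatever its shape and its set $\Delta$, has ratio at least $C(\rho)$ in some scenario.
- Every valid procedure, including closed testing, has ratio at least $\rho$ in some scenario.
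- A new procedure, TDC-AB, has ratio at most $\rho$ in every scenario. Its median slack never exceeds that of TDC-UB, and in some scenario it is smaller by a factor of at least $C(1)\approx1.126$.

## 2 The slack of an upper prediction bound

Throughout, $\alpha\in(0,1)$ is fixed and $m\to\infty$. The level $\gamma=\gamma_m$ is either a constant in $(0,1/2)$, or tends to 0 with $\gamma\ge1/m$. Thus $z$ is bounded away from 0, $\zeta\to\infty$, and $z\le\zeta\le2\sqrt{\log m}$. We regard the scores as fixed and write $[k]=\{1,\dots,k\}$.

**Definition 1.** A possibly randomized function $\bar V$ of the labels is a *valid bound* if $P(V_\tau>\bar V)\le\gamma$ for every set $N\subset[m]$ of true nulls and every assignment of the labels outside $N$, when the labels in $N$ are independent fair signs. Its *slack* is $S=\bar V-V_\tau$. A *procedure* is a sequence of valid bounds, one for each $m$.

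This is validity under the usual competition assumption [15]. The FDP bound $\bar V/(T_\tau\vee1)$ exceeds the FDP by $S/(T_\tau\vee1)$.

**Definition 2.** A *profile* is a sequence $1\ge\pi_1\ge\dots\ge\pi_m\ge0$. Under a profile, hypothesis $i$ is a false null with probability $\pi_i$, independently of the others, and every false null is a target win. We let $\operatorname{med}S=\inf\{x:P(S\le x)\ge1/2\}$, and we let $S^*$ be the infimum of $\operatorname{med}S$ over all valid bounds.

The bounds competing in $S^*$ may be tailored to the profile. To describe $S^*$, let $q_i=1-\pi_i$ and $n_j=\sum_{i\le j}q_i$. Let $\delta_i(t)=\min(\pi_i/q_i,t)$, which equals $t$ if $q_i=0$. For a cutoff $k$, define
$$\phi_k(t)=\sum_{i\le k}q_i\delta_i(t),\qquad \psi_k(t)=\sum_{i\le k}q_i\delta_i(t)^2=2\Big(t\phi_k(t)-\int_0^t\phi_k\Big).$$
The function $\phi_k$ is concave and nondecreasing, with $\phi_k(0)=0$. Because the profile is monotone,
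$$\phi_k(t)=\min_{0\le j\le k}\Big\{\sum_{j<i\le k}\pi_i+tn_j\Big\},\quad\text{attained at } j(t)=\#\{i\le k:\pi_i>tq_i\}.\tag{1}$$
The next two quantities will turn out to describe the best bound and TDC-UB, respectively:
$$\omega_k(y)=\inf_{t>0}F_k(t,y),\qquad F_k(t,y)=\frac1t\Big(\int_0^t\phi_k+\frac{y^2}2\Big),\tag{2}$$
$$h_k(y)=\min_{0\le j\le k}\Big\{\sum_{j<i\le k}\pi_i+y\sqrt{n_j}\Big\}=\inf_{t>0}\Big\{\phi_k(t)+\frac{y^2}{4t}\Big\}.\tag{3}$$
The second equality in (3) follows from (1). We drop the subscript when the cutoff is clear.

**Definition 3.** A *scenario* is a sequence of profiles, one for each $m$, for which there are nonrandom $k\le k'\le m$ such that

- (S1) $P(k\le\tau\le k')\to1$ and $n_{k'}/n_k\to1$;
- (S2) $\omega_k(z)/\zeta^2\to\infty$.

Since $\delta_i(t)$ is nonincreasing in $i$, we have $\phi_k\le\phi_{k'}\le(n_{k'}/n_k)\phi_k$. Replacing $k$ by $k'$ therefore changes $\omega$ and $h$ by a factor $1+o(1)$. We use $k$ in lower bounds and $k'$ in upper bounds.

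*Remark 1.* One scenario is $\pi_i=f(i/m)$, with $f$ continuous and strictly decreasing and $f(0)>(1-\alpha)/(1+\alpha)$. There $\tau/m$ converges in probability to a positive constant, and $\omega(z)$ is of order $z\sqrt m$. Section 6 gives sparse scenarios.

*Remark 2.* Suppose instead that hypothesis $i$ is a false null decoy win with probability $\kappa_i$ and a false null target win with probability $\pi_i+\kappa_i$. Reclassify it as a true null in the first case, and with probability $\kappa_i/(\pi_i+\kappa_i)$ in the second. This produces the model of Definition 2 with the same labels. False null decoy wins thus add one and the same nonnegative variable to the slack of every bound, and our results describe the rest of the slack.

**Lemma 1.** Suppose $\omega=\omega(y)>0$ and $0<\epsilon<1$. There is $t\in[y^2/\omega,\ y^2/(\epsilon\omega)]$ with $\psi(t)\le y^2$, $(1-\epsilon)\omega\le\phi(t)\le\omega$, and
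$$F(t,y)\le\phi(t)+\frac{y^2-\psi(t)}t\le(1+\epsilon)\omega.$$

*Proof.* We have $F=\phi+(y^2-\psi)/(2t)$ and $\partial_tF=(\psi-y^2)/(2t^2)$, and $\psi$ is continuous and nondecreasing. Hence
$$\omega=\phi(t^*),\qquad t^*=\sup\{t:\psi(t)\le y^2\}\in(0,\infty].\tag{4}$$
Take $t=\min(t^*,y^2/(\epsilon\omega))$, so that $\psi(t)\le y^2$ and $\phi(t)\le\omega$. If $t=t^*$, then $y^2=\psi(t)\le t\phi(t)=t\omega$ and the claims follow. Otherwise $y^2/t=\epsilon\omega$, and they follow from $\omega\le F(t,y)\le\phi(t)+\epsilon\omega/2$. ∎

The next lemma is the source of the function $C$. It plays a role similar to the comparison of truncation with linear shrinkage in [7].

**Lemma 2.** If $y>0$ and $y'=\varrho y$ with $\varrho\ge1$, then
$$\omega(y)\le\omega(y')\le\varrho\,\omega(y)\qquad\text{and}\qquad\omega(y')\le h(y')\le C(\varrho)\,\omega(y).$$

*Proof.* The first inequality is clear. Concavity of $\phi$ gives $F(\varrho t,y')\le\varrho F(t,y)$ and $F(2t,y')\le\phi(t)+y'^2/(4t)$, which prove the next two.

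For the last, we may assume $H=h(y')>0$. Put $t_0=y'^2/(2H)$. By (3), $\phi(t)\ge H(1-t_0/(2t))$ for all $t$. Concavity then yields $\phi\ge\phi^*$, where
$$\phi^*(t)=\begin{cases}Ht/(2t_0)&t\le t_0,\\ H\big(1-t_0/(2t)\big)&t\ge t_0.\end{cases}\tag{5}$$
The corresponding function $\psi^*(t)=2(t\phi^*(t)-\int_0^t\phi^*)$ equals $\frac{y'^2}4(t/t_0)^2$ for $t\le t_0$, and $\frac{y'^2}4(1+2\log(t/t_0))$ for $t\ge t_0$. It reaches $y^2$ at $t/t_0=2/\varrho$ if $\varrho\ge2$, and at $t/t_0=e^{2/\varrho^2-1/2}$ if $\varrho\le2$. The argument for (4) now gives
$$\inf_{t>0}\frac1t\Big(\int_0^t\phi^*+\frac{y^2}2\Big)=\frac H{C(\varrho)}.\tag{6}$$
Since $\phi\ge\phi^*$, we get $\omega(y)\ge H/C(\varrho)$. ∎

Below we repeatedly use that a sum of independent $[0,1]$-valued variables with total mean $\mu$ equals $\mu+O_P(\sqrt\mu)$.

## 3 The smallest attainable slack

In Gaussian models, optimal one-sided intervals come from a least favourable perturbation and a matching linear statistic [6, 3]. We follow that idea. Here the quantity to be bounded is random, and validity must be exact for every $N$.

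**Lemma 3.** In every scenario, every procedure has $\operatorname{med}S\ge(1-o(1))\omega(z)$.

*Proof.* Fix $\epsilon$, write $\omega=\omega_k(z)$, and take $t$ from Lemma 1 with $y=z$. By (S2), $t\to0$. Put $x_i=(1-\epsilon)\delta_i(t)$ for $i\le k$, and $x_i=0$ otherwise.

Since $q_ix_i\le\pi_i$, we can independently mark false nulls so that hypothesis $i$ is marked with probability $q_ix_i$. Let $M$ be the marked set and $N'=N\cup M$. Given $N'$, the labels in $N'$ are independent with means $\mu_i=x_i/(1+x_i)$, and all other labels are $+1$.

Let $P'$ give $N'$ the same law, but make the labels in $N'$ fair. Then
$$\ell:=\log\frac{dP}{dP'}=\sum_{i\in N'}\log(1+\mu_iL_i).$$
Let $\mathcal E$ be the event that $\bar V$ is less than the number of target wins in $N'\cap[\tau]$. Validity, applied conditionally on $N'$, gives $P'(\mathcal E)\le\gamma$. Therefore, for every $c>0$,
$$P(\mathcal E)\le c\gamma+E(1-ce^{-\ell})_+.\tag{7}$$

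Under $P$, $\ell$ is a sum of independent terms of size $O(t)$. Its mean is $(1+O(t))v/2$ and its variance is $(1+O(t))v$, where $v=\sum q_ix_i^2\le(1-\epsilon)^2z^2$.

If $\gamma\to0$, take $c=e^{(1-\epsilon)z^2/2}$. Both terms of (7) tend to 0, the second by Chebyshev's inequality. If $\gamma$ is fixed, pass to a subsequence on which $v\to v_0$. Then $\ell$ converges in law to $N(v_0/2,v_0)$. With $\log c=z\sqrt{v_0}-v_0/2$, the right side of (7) tends to $\bar\Phi(z-\sqrt{v_0})\le\bar\Phi(\epsilon z)$. In both cases $\limsup P(\mathcal E)<1/2$.

Outside $\mathcal E$ we have $S\ge|M\cap[\tau]|$. With probability tending to 1 this equals $|M|$. The mean of $|M|$ is at least $(1-\epsilon)^2\omega\to\infty$, so eventually $\operatorname{med}S\ge(1-3\epsilon)\omega$. ∎

**Theorem 1.** In every scenario, $S^*\sim\omega(z)$.

*Proof.* Lemma 3 gives the lower bound. For the upper bound, fix $\epsilon$, write $\omega=\omega_{k'}(z)$, and take $t\to0$ from Lemma 1 with $y=z$. Put $w_i=\delta_i(t)/t$ and $\sigma=z/t$. The weights are nonincreasing and lie in $[0,1]$, and
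$$\sum_{i\le k'}q_iw_i^2\le\sigma^2,\qquad\sum_{k<i\le k'}q_iw_i^2\le\Big(1-\frac{n_k}{n_{k'}}\Big)\sigma^2=o(\sigma^2),\qquad z\sigma\le\omega.\tag{8}$$
For a small constant $\eta\in(0,\epsilon/2]$, let $\mathcal E$ be the event that $k\le\tau\le k'$ and
$$\sum_{i\le k'}w_i^2(1-L_i)\le(1+\eta)\sigma^2,\qquad\sum_{k<i\le k'}w_i^2(1-L_i)\le\eta\sigma^2.$$
Set $\bar V=T_\tau-\sum_{i\le\tau}w_iL_i+(1+\epsilon)z\sigma$ on $\mathcal E$, and $\bar V=T_\tau$ otherwise. Write $X_j=\sum_{i\in N\cap[j]}w_iL_i$.

We use the following fact. If $X$ is a sum of independent centered variables bounded by 1, with variance at most $\sigma^2\to\infty$, then for fixed $y>0$,
$$P(X>y\sigma)\le\bar\Phi(y)+o(1)\tag{9}$$
uniformly over such sums. This follows from the Berry–Esseen theorem if the variance exceeds $\sigma$, and from Chebyshev's inequality otherwise.

*Validity.* Fix $N$ and the labels outside it. Let $v$ and $v'$ be the sums of $w_i^2$ over $N\cap[k']$ and $N\cap(k,k']$.

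If $v>(1+2\eta)\sigma^2$, then $\mathcal E$ requires $\sum_{N\cap[k']}w_i^2L_i\ge\eta v/(1+2\eta)$. If $v'>2\eta\sigma^2$, it requires $\sum_{N\cap(k,k']}w_i^2L_i\ge v'/2$. In either case Hoeffding's inequality gives $P(\mathcal E)\le e^{-c_\eta\sigma^2}$ for a constant $c_\eta>0$. This is eventually at most $\gamma$, because $\sigma/z\to\infty$.

Suppose neither holds. A failure of the bound requires $\max_{k\le j\le k'}X_j>(1+\epsilon)z\sigma$. If $\gamma\to0$, the maximal Hoeffding inequality bounds the probability of this by $e^{-(1+\epsilon)z^2/2}$, which is eventually at most $\gamma$. If $\gamma$ is fixed, (9) and Kolmogorov's inequality bound it by
$$\bar\Phi\Big(\frac{(1+\epsilon/2)z}{\sqrt{1+2\eta}}\Big)+\frac{8\eta}{\epsilon^2z^2}+o(1),$$
which is eventually below $\gamma$ if $\eta$ is small. All these estimates are uniform in $N$, so $\bar V$ is valid for large $m$.

*Slack.* Under the profile, $1-L_i$ has mean $q_i$, so $P(\mathcal E)\to1$ by (8). On $\mathcal E$,
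$$S\le\sum_{i\le k',\,i\notin N}(1-w_i)-X_\tau+(1+\epsilon)z\sigma.$$
The sum has mean $\phi(t)-\psi(t)/t$ and fluctuates by $O_P(\sqrt\omega)$. By (8) and Kolmogorov's inequality, $X_\tau-X_k=o_P(\sigma)$. By (9), $\limsup P(-X_k>\epsilon z\sigma)<1/2$. Hence eventually
$$\operatorname{med}S\le\phi(t)+\frac{z^2-\psi(t)}t+3\epsilon\omega\le(1+4\epsilon)\omega.\qquad∎$$

## 4 The slack of interpolated bands

List the true null labels in order, and extend the list by independent fair signs. Let $U_d$ be the number of $+1$'s before the $d$th $-1$.

**Definition 4.** A *band* consists of a nonrandom set $\Delta\subset[m]$ and nonrandom integers $\xi_d$, $d\in\Delta$, with $P(\exists d\in\Delta:U_d>\xi_d)\le\gamma$. Let $i_d$ be the rank of the $d$th decoy win, or $m$ if there is none. The *interpolated bound* of the band is
$$\bar V=T_\tau-\Big(0\vee\max_{d\in\Delta}\,(T_{i_d\wedge\tau}-\xi_d)\Big).\tag{10}$$

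This bound is valid because $V_{i_d}\le U_d$. The definition covers the KR and standardized bands. The uniform band $\xi^{\rm UB}$ of [9] has $\Delta=[d_{\max}]$, where $d_{\max}=\lfloor\alpha(m+1)/(1+\alpha)\rfloor$. It is the lowest band on this set of the form $\xi_d=\beta_d^{1-u}$, the $1-u$ quantile of $U_d$. Its interpolated bound is TDC-UB. If $\tau>0$, then $D_\tau+1\le\alpha(m-D_\tau)$, so $D_\tau+1\le d_{\max}$.

The process $U_d-d$ is a random walk whose steps are centered geometric variables with variance 2. Symmetry of the first $2d-1$ signs gives $P(U_d\ge d)=1/2$, so every band has $\xi_d\ge d$. The moderate deviation theorem [5, Theorem 3.7.1] gives
$$-\log P\big(U_d\ge d+y\sqrt{2d}\big)\sim y^2/2\qquad\text{whenever } y\to\infty\text{ and }y^2/d\to0.\tag{11}$$

We will use the following scales and windows:
$$s_j=\lceil m^{1/8}\zeta^{9j}\rceil,\qquad I_j=[s_j/\zeta^4,\ s_j\zeta^4],\qquad 1\le j\le K=\Big\lfloor\frac{\log m}{72\log\zeta}\Big\rfloor.$$
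They satisfy
$$s_K\le m^{1/4}+1,\qquad K\to\infty,\qquad\log(K/\gamma)\sim\zeta^2/2.\tag{12}$$

**Lemma 4.** For every sequence of bands there is $j=j_m\le K$ such that $\xi_d\ge d+(1-o(1))\zeta\sqrt{2d}$ uniformly on $\Delta\cap I_j$.

*Proof.* It suffices to prove the claim with $1-o(1)$ replaced by any fixed $b\in(0,1)$. Suppose that, for infinitely many $m$, each $I_j$ contains some $d_j\in\Delta$ with $\xi_{d_j}<d_j+b\zeta\sqrt{2d_j}$. Set $d_0=U_0=0$. The events
$$\mathcal E_j=\big\{U_{d_j}-U_{d_{j-1}}\ge d_j-d_{j-1}+b\zeta\sqrt{2d_j}\big\}$$
are independent. Since $d_{j-1}/d_j\to0$ uniformly, (11) shows that each eventually has probability at least $p=e^{-b\zeta^2/2}$.

Given that $\mathcal E_j$ is the last of them to occur, $U_{d_{j-1}}\ge d_{j-1}$ with probability at least $1/2$, and then $U_{d_j}>\xi_{d_j}$. Thus $\gamma\ge(1-e^{-Kp})/2$. By (12), $Kp/\gamma\to\infty$, so this is impossible both for fixed $\gamma<1/2$ and for $\gamma\to0$. ∎

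**Lemma 5.** If $d\le d_{\max}$ and $d/\zeta^2\to\infty$, then $\xi^{\rm UB}_d=d+(1+o(1))\zeta\sqrt{2d}$.

*Proof.* Write $\xi_d^{\rm UB}=\beta_d^{1-u_\gamma}$, so that $u_\gamma<P(U_d\ge\xi_d^{\rm UB})$. Applying this at the point $d=s_j$ supplied by Lemma 4, and using (11), gives $\log(1/u_\gamma)\ge(1-o(1))\zeta^2/2$. The lower bound now follows from (11).

For the upper bound, fix $\epsilon$ and let $u=e^{-(1+\epsilon)^3\zeta^2/2}$. We show that $\beta^{1-u}$ is eventually a band. The indices $d<\zeta^4$ contribute at most $\zeta^4u=o(\gamma)$ to its crossing probability. For $d\ge\zeta^4$, (11) gives $\beta_d^{1-u}\ge d+(1+\epsilon)\zeta\sqrt{2d}$.

Cover $[\zeta^4,m]$ by $O(\log m)$ blocks $[d'/(1+\epsilon),d']$. A crossing in a block implies $\max_{d\le d'}(U_d-d)\ge\sqrt{1+\epsilon}\,\zeta\sqrt{2d'}$. After first reaching this level, the walk is still at or above it at time $d'$ with probability at least $1/2$. By (11), the crossing therefore has probability at most $2e^{-(1+\epsilon/2)\zeta^2/2}=o(\gamma/\log m)$.

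Hence $\xi_d^{\rm UB}\le\beta_d^{1-u}$. By (11), this is eventually at most $d+(1+\epsilon)^2\zeta\sqrt{2d}$. ∎

In a scenario, put $H=h_k(\zeta)$ and $s=(H/\zeta)^2$. Lemma 2 and (S2) give $s/\zeta^2\to\infty$, and (3) gives $s\le n_k$.

**Lemma 6.** Suppose that, for each fixed $\epsilon>0$, a sequence of bands eventually satisfies $\xi_d\ge d+(1-\epsilon)\zeta\sqrt{2d}$ on $\Delta\cap[\epsilon^2s/2,\ \zeta^3s]$. Then its interpolated bound has $\operatorname{med}S\ge(1-o(1))H$.

*Proof.* Let $\epsilon=1/J$ for an integer $J>4$. We first show that, with probability tending to 1,
$$A_\tau-A_j+\min\big(\zeta\sqrt{2D_j},H\big)\ge(1-2\epsilon)H\qquad\text{for all }0\le j\le\tau.\tag{13}$$
For $p=0,\dots,J$, let $j_p\le k$ be the first index $j\ge0$ with $n_j\ge(p\epsilon)^2s$. By (3), $\sum_{j_p<i\le k}\pi_i\ge(1-p\epsilon)H-\zeta$. Therefore
$$A_k-A_{j_p}\ge(1-p\epsilon-o_P(1))H,\qquad\zeta\sqrt{2D_{j_p}}=(p\epsilon+o_P(1))H.$$
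For $j_p\le j\le j_{p+1}$, use the first relation at $p+1$ and the second at $p$. For $j\ge j_J$, the second alone suffices. This proves (13).

Next we show that, with probability at least $1-\gamma-o(1)$,
$$\xi_d-U_d\ge\min\big(\zeta\sqrt{2d},H\big)-2\epsilon H\qquad\text{for all }d\in\Delta.\tag{14}$$
There are three ranges of $d$.

- For $d<\epsilon^2s/2$, the right side is at most $-\epsilon H$. Also $\xi_d\ge d$, and $\max_{d\le s}(U_d-d)=O_P(\sqrt s)=o_P(H)$.
- For $\epsilon^2s/2\le d\le\zeta^3s$, Kolmogorov's inequality on $O(\log\zeta)$ dyadic blocks gives $\max_d(U_d-d)/\sqrt d=O_P(\sqrt{\log\zeta})$. So $\xi_d-U_d\ge(1-2\epsilon)\zeta\sqrt{2d}$ throughout this range with probability tending to 1.
- For $d>d_0=\lfloor\zeta^3s\rfloor$, note that $U_{d_0}$ is unimodal with largest atom $O(d_0^{-1/2})$. Adding $\lceil H\rceil$ to the process $(U_d)_{d\ge d_0}$ thus changes its law by $O(H/\sqrt{d_0})=o(1)$ in total variation. So the probability that $U_d+H>\xi_d$ for some $d\in\Delta$ in this range is at most $\gamma+o(1)$.

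Assume (13) and (14). For $d\in\Delta$ and $j=i_d\wedge\tau$, we have $V_j\le U_d$ and $D_j\le d$, so
$$A_\tau-(T_j-\xi_d)\ge A_\tau-A_j+\xi_d-U_d\ge(1-4\epsilon)H.$$
Also $A_\tau\ge(1-2\epsilon)H$, by (13) at $j=0$. By (10), $S\ge(1-4\epsilon)H$, and this holds with probability eventually above $1/2$. ∎

**Theorem 2.** In every scenario, TDC-UB has $\operatorname{med}S^{\rm UB}\sim h(\zeta)$.

*Proof.* Lemmas 5 and 6 give the lower bound. For the upper bound, fix $\epsilon\in(0,1)$. Let $j$ be the larger of a minimizer in $h_{k'}(\zeta)$ and the first index with $n_j\ge\epsilon^2s$. Then
$$\sum_{j<i\le k'}\pi_i+\zeta\sqrt{n_j}\le(1+\epsilon+o(1))H.$$
On $\{k\le\tau\le k'\}$, the index $d=D_{j\wedge\tau}+1$ belongs to $\Delta$, and (10) gives
$$S^{\rm UB}\le(A_{k'}-A_j)+(\xi_d^{\rm UB}-d)+(D_{j\wedge\tau}-V_{j\wedge\tau})+1.$$
The first term is $\sum_{j<i\le k'}\pi_i+o_P(H)$. By (S1), $d=(1+o_P(1))n_j/2$, so Lemma 5 shows that the second is $(1+o_P(1))\zeta\sqrt{n_j}$. The third is $O_P(\sqrt{n_j})=o_P(H)$ by Kolmogorov's inequality. ∎

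## 5 Averaging interpolated bands

Interpolation keeps only the best single cutoff, whereas the bound in Theorem 1 weights the labels gradually. We obtain gradual weights, without knowing the profile, by averaging interpolated linear bands of different slopes.

Let $Y_n$ be the sum of the first $n$ signs in the extended true null list, and let $M(\theta)=\max_{n\ge0}(Y_n-\theta n)$. Bounding a single $M(\theta)$ by Ville's inequality gives a linear band, as in [13]. The next lemma handles $r$ slopes together. The independence it uses is familiar from the theory of concave majorants [12, 1].

**Lemma 7.** Let $\lambda>0$ and $\theta_l=(l-\frac12)\lambda$. Then $\lambda\sum_{l=1}^rM(\theta_l)$ is stochastically dominated by a Gamma$(r,1)$ variable.

*Proof.* For $l\le r$, let $\nu_l$ be the last maximizer of $Y_n-\theta_ln$, and set $\nu_{r+1}=0$. Then $\nu_1\ge\dots\ge\nu_{r+1}$. Summation by parts gives $\lambda\sum_lM(\theta_l)=\sum_lX_l$, where
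$$X_l=l\lambda(Y_{\nu_l}-Y_{\nu_{l+1}})-\tfrac12(l\lambda)^2(\nu_l-\nu_{l+1}).$$
Because $Y_{\nu_{l+1}}\ge\theta_{l+1}\nu_{l+1}\ge l\lambda\nu_{l+1}/2$, we have $X_l\le\sup_n\{l\lambda Y_n-(l\lambda)^2n/2\}$. The exponential of the expression in braces is a supermartingale, so $P(X_l>x)\le e^{-x}$.

It remains to show that the $X_l$ are independent. The event $\{\nu_l=n\}$ is the intersection of an event about the first $n$ steps with $\{Y_{n+j}-Y_n<\theta_lj\text{ for all }j\ge1\}$. Hence the path up to $\nu_l$ is independent of the steps after $\nu_l$. The former determines $(X_l,\dots,X_r)$, and the latter determine $(X_1,\dots,X_{l-1})$. As this holds for each $l$, the $X_l$ are independent. ∎

Let $r=\lceil\zeta\rceil$ and $\mathcal T=\{e^{-j/r}:j=0,1,\dots,\lfloor r\log m\rfloor\}$. Let $x$ be the $1-\gamma/|\mathcal T|$ quantile of Gamma$(r,1)$. With $\hat M_j(\theta)=\max_{0\le i\le j}(T_i-D_i-\theta i)$, our *averaged band* is
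$$\bar V_j^{\rm AB}=T_j-\bigg(0\vee\max_{t\in\mathcal T}\ \frac1{1-t/2}\Big\{\frac1r\sum_{l=1}^r\hat M_j\Big(\frac{(l-\frac12)t}r\Big)-\frac xt\Big\}\bigg).\tag{15}$$
It is not a band in the sense of Definition 4. TDC-AB reports $\bar V_\tau^{\rm AB}$. It needs no simulation and takes $O(m\zeta^2\log m)$ operations.

**Theorem 3.** For every $m\ge3$, every $N$ and all false null labels, $P(\exists j:V_j>\bar V_j^{\rm AB})\le\gamma$. In every scenario, $\operatorname{med}S^{\rm AB}\le(1+o(1))\omega(\zeta)$.

*Proof.* Write $\theta_l=(l-\frac12)t/r$. These slopes lie in $(0,1)$ and average to $t/2$. Splitting $\sum(L_i-\theta)$ into true and false nulls gives $\hat M_j(\theta)\le M(\theta)+(1-\theta)A_j$. By Lemma 7 and a union bound, with probability at least $1-\gamma$ we have $\frac1r\sum_lM(\theta_l)\le x/t$ for all $t\in\mathcal T$. On that event the quantity subtracted in (15) is at most $A_j$ for every $j$, which proves validity.

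For the slack, Chernoff's bound gives
$$x\le\frac{r\log r+\log(|\mathcal T|/\gamma)}{1-1/r}\sim\frac{\zeta^2}2.$$
Fix $\epsilon$ and write $\omega=\omega_{k'}(\zeta)\le\zeta\sqrt m$. The value supplied by Lemma 1 with $y=\zeta$ is at least $\zeta/\sqrt m$ and tends to 0. Round it down to $t\in\mathcal T$. Then
$$t\ge e^{-1/r}\zeta^2/\omega,\qquad\psi(t)\le\zeta^2,\qquad\phi(t)\le\omega,\qquad F(t,\zeta)\le e^{1/r}(1+\epsilon)\omega.$$

Let $j_l=j(\theta_l)$ as in (1), and bound $\hat M_\tau(\theta_l)$ from below by its term at $j_l\wedge\tau$. With $w_i=\#\{l:j_l\ge i\}/r$, we get, on $\{\tau\le k'\}$,
$$\Big(1-\frac t2\Big)S^{\rm AB}\le\frac1r\sum_l\Big(A_{k'}-A_{j_l}+\theta_l\,|N\cap[j_l]|\Big)-\sum_{i\in N\cap[\tau]}w_iL_i+\frac xt.$$
The first term is a sum over $i$ of independent $[0,1]$-valued variables. By (1), its mean is $\frac1r\sum_l\phi(\theta_l)\le\frac1t\int_0^t\phi+\phi(t)/r$, and it fluctuates by $O_P(\sqrt\omega)$.

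If $j_l\ge i$, then $\theta_l<\delta_i(t)$, so $w_i\le2\delta_i(t)/t$. Thus $\sum q_iw_i^2\le4\psi(t)/t^2=O(\omega^2/\zeta^2)$, and the second term is $o_P(\omega)$ by Kolmogorov's inequality. Altogether $S^{\rm AB}\le F(t,\zeta)+o_P(\omega)\le(1+\epsilon+o_P(1))\omega$. ∎

**Corollary 1.** In every scenario, up to factors $1+o(1)$,
$$\operatorname{med}S^{\rm UB}\le C(\rho)\,S^*,\qquad\operatorname{med}S^{\rm AB}\le\rho\,S^*,\qquad\operatorname{med}S^{\rm AB}\le\operatorname{med}S^{\rm UB}.$$

*Proof.* Combine Theorems 1–3 with Lemma 2. ∎

## 6 Worst-case comparison of the bounds

We now show that $C(\rho)$ and $\rho$ are sharp. Both examples begin with $a=\lfloor\sqrt m\rfloor$ certain false nulls, followed by a short stretch of weak signal.

**Lemma 8.** If $\pi_i=1$ for $i\le a$ and $\pi_i=0$ for $i>a+s_K$, then (S1) holds with $k>a+s_K$.

*Proof.* By the strong law of large numbers and $s_K=o(a)$, uniformly in $0\le y\le m-a$,
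$$\alpha T_{a+y}-D_{a+y}-1=\alpha a-(1-\alpha)y/2+o_P(a+y).$$
So $(\tau-a)/a\to2\alpha/(1-\alpha)$ in probability. Since $n_{a+y}=y-O(s_K)$, the claim follows. ∎

### 6.1 Interpolated bands

**Theorem 4.** For every sequence of bands, including the uniform band, there is a scenario in which the interpolated bound satisfies both
$$\operatorname{med}S\ge(1-o(1))\,C(\rho)\,S^*\qquad\text{and}\qquad\operatorname{med}S\ge(1-o(1))\,C(1)\operatorname{med}S^{\rm AB}.$$

*Proof.* Take $j$ from Lemma 4. After the first $a$ hypotheses, let
$$\pi_{a+i}=\min\Big(1,\frac\zeta{2\sqrt i}\Big)\quad(i\le s_j),\qquad\pi_{a+i}=0\quad(i>s_j).$$
For $0\le y\le s_j$, the sum $\sum_{i\le y}\pi_{a+i}$ lies between $\zeta\sqrt y-O(\zeta^2)$ and $\zeta\sqrt y$. Hence $\sqrt y-\zeta\le\sqrt{n_{a+y}}\le\sqrt y$. Every cutoff $a+y$ in (3) therefore has the value $\zeta\sqrt{s_j}+O(\zeta^2)$, and cutoffs outside this range are no better. So $h(\zeta)\sim\zeta\sqrt{s_j}$.

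Lemma 2 gives (S2), and Lemma 8 gives (S1). The range in Lemma 6 eventually lies in $I_j$, so $\operatorname{med}S\ge(1-o(1))\zeta\sqrt{s_j}$.

On the other hand,
$$\phi(t)\le\int_0^{s_j}\min\Big(\frac\zeta{2\sqrt y},t\Big)\,dy,$$
and the right side is the function (5) with $y'=\zeta$ and $H=\zeta\sqrt{s_j}$. By (6), $\omega(z)\le\zeta\sqrt{s_j}/C(\rho)$ and $\omega(\zeta)\le\zeta\sqrt{s_j}/C(1)$. Theorems 1 and 3 complete the proof. ∎

### 6.2 Arbitrary procedures

The next proof averages likelihood ratios over scales, as is standard in adaptive testing [8, 2].

**Theorem 5.** For every procedure there is a scenario in which $\operatorname{med}S\ge(1-o(1))\,\rho\,S^*$.

*Proof.* Fix $b\in(1/2,1)$. Under $P_0$, exactly the first $a$ hypotheses are false. Under $P_j$, for $1\le j\le K$, each of the next $s_j$ is also false with probability $p_j=b\zeta/\sqrt{s_j}$. The event $\mathcal E=\{T_\tau-\bar V>a\}$ implies failure of the bound under $P_0$, so $P_0(\mathcal E)\le\gamma$.

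The likelihood ratio of the labels under $P_j$ relative to $P_0$ is $\Lambda_j=\prod_{i\le s_j}(1+p_jL_{a+i})$. Under $P_j$, its logarithm has mean $(1+o(1))b^2\zeta^2/2$ and variance $O(\zeta^2)$. With $c=e^{b\zeta^2/2}$, we thus have $P_j(\Lambda_j>c)\to0$ uniformly in $j$. For $j<j'$,
$$E_0\Lambda_j\Lambda_{j'}=(1+p_jp_{j'})^{s_j}\le\exp\big(\zeta^2\sqrt{s_j/s_{j'}}\big)=1+o(1).$$
Let $Z=K^{-1}\sum_j\Lambda_j1_{\{\Lambda_j\le c\}}$. Then $1-o(1)\le E_0Z\le1$ and $\operatorname{Var}_0Z\le c/K+o(1)$. By (12), $\gamma c/K\to0$, so the Cauchy–Schwarz inequality gives
$$\frac1K\sum_jP_j(\mathcal E)\le E_0(Z1_{\mathcal E})+o(1)\le\gamma+\sqrt{\gamma\operatorname{Var}_0Z}+o(1)=\gamma+o(1).$$

Choose $j$ with $P_j(\mathcal E)\le\gamma+o(1)$. Outside $\mathcal E$ we have $S\ge A_\tau-a$, which by Lemma 8 is $(b+o_P(1))\zeta\sqrt{s_j}$ under $P_j$. Hence $\operatorname{med}S\ge(b-o(1))\zeta\sqrt{s_j}$.

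The cutoff $a+s_j$ in (3) shows that $\omega(z)\le h(z)\le z\sqrt{s_j}$. Treating separately the cutoffs below and above $a+s_j/2$ shows that $h(z)\ge z\sqrt{s_j}/4$ for large $m$, so (S2) holds by Lemma 2. Let $b\to1$ sufficiently slowly and apply Theorem 1. ∎

By Corollary 1 and Theorems 4 and 5, the worst-case ratio of TDC-UB is asymptotically $C(\rho)$, and the best possible one is $\rho$.

**Corollary 2.** (a) These two ratios are asymptotically equal if and only if
$$\limsup_{m\to\infty}\frac{\log(1/\gamma)}{\log\log m}\le\frac13.$$

(b) Suppose $\log(1/\gamma)/\log\log m\to\infty$. Then, in every scenario, $\operatorname{med}S^{\rm AB}\sim S^*$ and every procedure satisfies
$$\operatorname{med}S\ge\big(1-\tfrac12e^{-3/2}-o(1)\big)\operatorname{med}S^{\rm UB}.$$
TDC-AB attains this constant in some scenario.

*Proof.* For $1\le\rho\le2$ put $v=2/\rho$, so that $\rho/C(\rho)=(2-e^{(1-v^2)/2})/v$. The derivative in $v$ has the sign of $(1+v^2)e^{(1-v^2)/2}-2$, which is negative for $v>1$. Thus $\rho/C(\rho)$ increases strictly from $1-\frac12e^{-3/2}$ at $\rho=1$ to $1$ at $\rho=2$. Consequently $C(\rho)\sim\rho$ exactly when $\liminf\rho\ge2$.

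For fixed $\gamma$ we have $\rho\to\infty$, and for $\gamma\to0$ we have $\rho^2\sim1+\log\log m/\log(1/\gamma)$. This proves (a). In (b), $\rho\to1$, and the claims follow from Corollary 1 and Theorem 4. ∎

## 7 Discussion

In the scenarios studied here, the avoidable slack of TDC-UB has two sources. The first is that the scale of the weak signal is unknown. This costs a factor of up to $\rho$, and every procedure pays it in some scenario. The second is that interpolation relies on a single cutoff. This accounts for at most $11.2\%$ of the slack, and averaging removes it. The two losses peak on different profiles, which allows TDC-UB to be worst-case optimal when $\rho\ge2$. Even for $1.5\le\rho<2$, the value $C(\rho)$ exceeds $\rho$ by less than $1\%$.

Theorem 4 addresses the proposal in [9] to optimize $\Delta$: no choice made without looking at the labels lowers the worst-case ratio. This does not rule out gains in particular scenarios. At a fixed $\gamma$, Theorems 1 and 4 show that a bound tailored to the profile can beat TDC-UB by the unbounded factor $\rho$.

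The validity of TDC-AB is exact, but the comparisons are asymptotic, and $\zeta$ can grow as slowly as $\sqrt{\log\log m}$. We ran no simulations, and we do not claim that TDC-AB beats TDC-UB at practical values of $m$. We also leave open the corresponding constants for multiple decoys, and for rankings that violate (S1) or (S2).
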